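# A Short Proof of the Error Bound for Matrix Completion with Structured and Sporadic Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

**Objectives:** We give a short proof of the upper bound of Tan, Zhang, Hong, Cai, Cai and Zhang (2025) for MACOMSS, an estimator of a noisy low-rank matrix with one missing block and further scattered missing entries.

**Materials and Methods:** We write the error on the missing block exactly as a sum of three terms. The identity remains valid when the rank is overestimated, and it replaces the perturbation analysis of an inverse in the original proof. Matrix Bernstein and a textbook norm bound are the only concentration results used.

**Results:** We prove both spectral norm bounds in expectation, under the original hypotheses. An example shows that the two Frobenius norm bounds are false as printed, because the estimated scale in the rank threshold can be too small. We prove them at the stated rates under either of two repairs: a lower bound on the mean square of the data, or a constant floor on the estimated scale. The second repair adds no hypothesis.

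**Discussion:** The identity explains why a one-sided stability test suffices for rank selection.

**Conclusions:** The guarantee for MACOMSS follows from elementary linear algebra and standard concentration.

## 1 Background and Significance

Health records pooled from several sites have gaps of two kinds. Some features are never recorded at some sites, which removes a block of the data matrix. Other values are lost one at a time. Tan et al. (2025) introduced MACOMSS to handle both. It combines inverse probability weighting with the structured matrix completion method of Cai et al. (2016), whose rank selection rule also appears in Zhang (2019).

The difficulty in analyzing MACOMSS is that it inverts a core matrix whose order may exceed the true rank, and which may therefore be nearly singular. Tan et al. (2025, Lemma 4) take a second singular value decomposition of the core, split it into leading and trailing parts, expand the inverse of the first, and estimate the second separately. Their proof also uses a subspace perturbation theorem of Cai and Zhang (2018) at two stages, an exact recovery theorem of Cai et al. (2016), and a sampling lemma of Zhang (2019). We know of no other proof.

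Related estimators are studied in numerical linear algebra as CUR approximations. The bounds of Hamm and Huang (2021, Theorems 4.2 and 4.6) either contain the norm of the inverted noisy core or truncate it at the true rank. Huang (2026) obtains a three-term expression like ours as the first-order error at the true rank, with a quadratic remainder. The idea of using the fact that an interpolatory map reproduces a subspace is classical; see Sorensen and Embree (2016) and Park and Nakatsukasa (2024) for its use in CUR analysis. We apply that idea to a subspace chosen so that no remainder appears.

## 2 Objective

Our aim is a complete and elementary proof of the upper bound of Tan et al. (2025, Theorem 1). We keep their plan, which is to show that the selected rank is at least the true rank and then bound the error. We assume none of their lemmas and none of the three specialized results listed above.

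## 3 Materials and Methods

We write $\wedge$ and $\vee$ for minimum and maximum, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_i$ for the $i$th largest singular value. Singular values beyond the size of a matrix, and norms of empty matrices, are zero.

### 3.1 Matrix Completion with Structured and Sporadic Missing Data

Let $A\in\mathbb R^{p_1\times p_2}$ have rank $r$, and let $Y$ be a random matrix with mean $A$. Select $m_1$ rows and $m_2$ columns uniformly at random and list them first, so that

$$
Y=\begin{bmatrix}Y_{(11)}&Y_{(12)}\\ Y_{(21)}&Y_{(22)}\end{bmatrix},\qquad Y_{(11)}\in\mathbb R^{m_1\times m_2}.
$$

The subscripts $(\bullet1)$ and $(1\bullet)$ denote the strips formed by the first $m_2$ columns and the first $m_1$ rows. Let $\mathcal O$ be the set of positions outside block $(22)$. We observe $Y_{ij}$ when $M_{ij}=1$, where $M_{ij}\sim\mathrm{Bernoulli}(\Theta_{ij})$ on $\mathcal O$ and $M_{ij}=0$ elsewhere. Throughout,

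$$
p=p_1\vee p_2\ge2,\qquad m=m_1\wedge m_2,\qquad a=\sqrt{p_1/m_1},\qquad b=\sqrt{p_2/m_2}.
$$

### 3.2 Algorithm

In our notation, MACOMSS is the following procedure.

**Step 1. (Observation probabilities)** On each of the two strips, estimate $\Theta_{ij}$ by $M_{i+}M_{+j}/M_{++}$, where $+$ denotes summation within that strip. This defines $\hat\Theta$ on blocks $(12)$ and $(21)$. On block $(11)$, take the harmonic mean of the two estimates.

**Step 2. (Reweighting)** Put $X_{ij}=Y_{ij}/\hat\Theta_{ij}$ if $M_{ij}=1$, and $X_{ij}=0$ otherwise.

**Step 3. (Rotation)** With $w_k=\{(p_k-2m_k)\wedge0\}/p_k$, form

$$
X^{\rm col}=\begin{bmatrix}w_1X_{(11)}\\X_{(21)}\end{bmatrix},\qquad X^{\rm row}=\begin{bmatrix}w_2X_{(11)}&X_{(12)}\end{bmatrix}.
$$

Let $Q_s$ hold the first $s$ right singular vectors of $X^{\rm col}$, and $P_s$ the first $s$ left singular vectors of $X^{\rm row}$. The core of order $s$ is $B_s=P_s^\top X_{(11)}Q_s$.

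**Step 4. (Rank selection)** For a constant $\eta>0$, set

$$
\hat\theta_0=\min_{\mathcal O}\hat\Theta_{ij},\qquad
\tilde\tau=\Big(\frac{\sum M_{ij}Y_{ij}^2}{\sum M_{ij}}\Big)^{1/2},\qquad
t_k=\eta\sqrt{\frac{p_k\tilde\tau\log p}{\hat\theta_0}}. \tag{1}
$$

Let $r_0$ be the largest $i\le m$ with $\sigma_i(X_{(\bullet1)})\ge t_1$ and $\sigma_i(X_{(1\bullet)})\ge t_2$. Let $\hat r$ be the largest $s\le r_0$ for which $B_s$ is invertible and

$$
\|X_{(21)}Q_sB_s^{-1}\|\le2a\qquad\text{or}\qquad\|B_s^{-1}P_s^\top X_{(12)}\|\le2b. \tag{2}
$$

**Step 5. (Assembly)** With $s=\hat r$, return

$$
\hat A=\begin{bmatrix}P_sB_s\\X_{(21)}Q_s\end{bmatrix}B_s^{-1}\begin{bmatrix}B_sQ_s^\top&P_s^\top X_{(12)}\end{bmatrix}. \tag{3}
$$

If no index qualifies in Step 4, or a threshold is undefined, return $\hat A=0$.

The original formula for $r_0$ has "min" in place of "max". We treat this as a misprint: it would force $\hat r\le1$, and the accompanying text identifies $r_0$ with hard singular value thresholding.

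## 4 Results

### 4.1 Results for the Spectral Norm

Under the conditions of Tan et al. (2025), Theorem 1(i) in Part A gives

$$
\mathbb E\|\hat A-A\|^2\le C\,\frac{p_1p_2\log p}{\theta_0m},
$$

where $\theta_0$ is the smallest observation probability on $\mathcal O$. The logarithm is absent when $\theta_0=1$. These are the two spectral claims of the original theorem.

### 4.2 Results for the Frobenius Norm

The original theorem also claims the same bounds, multiplied by $r$, for $\mathbb E\|\hat A-A\|_F^2$. Proposition 1 in Part D shows that these claims fail for every choice of constants, so some change is unavoidable. Theorem 1(ii) proves them in two forms:

- for the unchanged estimator, when the mean square of the data is bounded below, as it is whenever the noise variances are;
- under the unchanged hypotheses, when the thresholds use $\tilde\tau\vee1$ in place of $\tilde\tau$.

## 5 Discussion

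Put $E=X-A$ on $\mathcal O$. The proof rests on the exact identity

$$
\hat A_{(22)}-A_{(22)}=E_{(21)}R+LE_{(12)}-LE_{(11)}R.
$$

Here $L$ is the matrix with which the algorithm extrapolates from the selected rows, and $R$ expresses the unselected columns of $A$ through the selected ones. Many matrices $R$ do this. We choose the one whose columns lie in the range of $Q_r$, because $L$ interpolates the data exactly on that subspace whenever $\hat r\ge r$. The first test in (2) bounds $L$, and $R$ does not depend on $\hat r$. Thus one test is enough, and the conditioning of an oversized core never enters.

The original written proof concludes with a high-probability spectral bound for unweighted strips. The argument below also covers the weights $w_k$, the data-driven $r_0$, the bound without a logarithm, and the passage to expectations. We do not treat the separate lower bound of Tan et al. (2025).

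## 6 Conclusion

One choice of regression coefficients shows both that the true rank passes the stability test and that every larger rank passing it gives an accurate estimate. The only perturbation result needed is Weyl's inequality.

## References

Cai, T., Cai, T. T., and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *Journal of the American Statistical Association*, 111:621–633.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*, 46:60–89.

Hamm, K. and Huang, L. (2021). Perturbations of CUR decompositions. *SIAM Journal on Matrix Analysis and Applications*, 42:351–375. arXiv:1908.08101.

Huang, L. (2026). Revisiting CUR perturbation analysis: A local tangent-space expansion. arXiv:2605.13437.

Park, T. and Nakatsukasa, Y. (2024). Accuracy and stability of CUR decompositions with oversampling. arXiv:2405.06375.

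Sorensen, D. C. and Embree, M. (2016). A DEIM induced CUR factorization. *SIAM Journal on Scientific Computing*, 38:A1454–A1482.

Tan, J., Zhang, Y., Hong, C., Cai, T. T., Cai, T., and Zhang, A. R. (2025). Integrated analysis for electronic health records with structured and sporadic missingness. *Journal of Biomedical Informatics*, 104933. Our references are to arXiv:2506.09208.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111.

Zhang, A. (2019). Cross: Efficient low-rank tensor completion. *Annals of Statistics*, 47:936–964.

## A Theoretical Framework

Assumptions on $(Y,M)$ are understood conditionally on the selected rows and columns. We state explicitly that $\mathbb EY=A$ and that $M$ is independent of $Y$; the original analysis uses both.

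**Condition 1 (Sub-Gaussian observations).** The $Y_{ij}$ are independent, $\mathbb EY_{ij}=A_{ij}$, and $(\mathbb E|Y_{ij}|^q)^{1/q}\le\tau\sqrt q$ for all $q\ge1$.

**Condition 2 (Low rank and incoherence).** In the rank-$r$ singular value decomposition $A=U\Sigma V^\top$, the rows of $U$ and $V$ have squared norms at most $\rho r/p_1$ and $\rho r/p_2$, respectively.

**Condition 3 (Missingness).** The $M_{ij}$ are independent of each other and of $Y$. The matrix $\Theta$ has rank one, and $\min_{\mathcal O}\Theta_{ij}=\theta_0>0$.

Define

$$
\Lambda=\sqrt{\frac{p_1p_2\log p}{\theta_0m}},\qquad
\Delta=\begin{cases}\Lambda,&\theta_0<1,\\ \sqrt{p_1p_2/m},&\theta_0=1,\end{cases}\qquad
\nu^2=\frac{\sum_{\mathcal O}\Theta_{ij}\,\mathbb EY_{ij}^2}{\sum_{\mathcal O}\Theta_{ij}}.
$$

Note that $1\le\Delta\le2\Lambda$, $\nu^2\le2\tau^2$, and $|A_{ij}|\le\tau$.

**Theorem 1 (Upper bound).** *Assume Conditions 1–3 and $\sigma_r(A)\ge\lambda:=C_{\rm gap}\Lambda$. There is a constant $C$, depending only on $\tau$ and $\rho$, with the following properties.*

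*(i) For every $\eta>0$, if $C_{\rm gap}$ exceeds a constant depending only on $\tau,\rho,\eta$, then*

$$
\mathbb E\|\hat A-A\|^2\le C\Delta^2.
$$

*(ii) Let $\kappa>0$ and $\eta\ge C/\sqrt\kappa$. Suppose that either (a) $\nu\ge\kappa$ for every selection of rows and columns, or (b) the thresholds in (1) use $\tilde\tau\vee\kappa$ in place of $\tilde\tau$. If $C_{\rm gap}$ exceeds a constant depending only on $\tau,\rho,\eta,\kappa$, then the bound in (i) holds and*

$$
\mathbb E\|\hat A-A\|_F^2\le Cr\Delta^2.
$$

**Remark 1.** The bounds are uniform in $A$ and do not involve its condition number. The original theorem also assumes $p_1\wedge p_2\ge m_1\vee m_2$ and a polynomially small lower bound on the noise; we need neither. Its requirements $m\ge Cr\log(er)$ and $\theta_0m\ge Cr\log p$ follow from (4) below.

**Remark 2.** The proof applies without change if only one of the two tests in (2) is used, or if $w_1=w_2=1$. It therefore also covers the variant analyzed in the original proof.

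## B Proofs

### B.1 Proof of Theorem 1

We use Weyl's inequality, $|\sigma_i(G+H)-\sigma_i(G)|\le\|H\|$. Let $U_1,V_1$ be the selected rows of $U,V$, and $U_2,V_2$ the remaining rows, so that $A_{(kl)}=U_k\Sigma V_l^\top$. Let $U^w$ be $U$ with $U_1$ multiplied by $w_1$, and let $V^w$ be $V$ with $V_1$ multiplied by $w_2$. "By symmetry" means by transposing the problem, which exchanges the two tests in (2).

**(Step 1) The good event.** Put $\delta=\sqrt{\log p/(\theta_0m)}$. As in Tan et al. (2025), we observe that $r\lambda^2\le\|A\|_F^2\le\tau^2p_1p_2$, so

$$
\delta\sqrt r\le\tau/C_{\rm gap}. \tag{4}
$$

For large $C_{\rm gap}$, Lemma 2 in Part C therefore applies. It gives a constant $C_1=C_1(\tau,\rho)$ and an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le Cp^{-14}$, on which the following hold for $E=X-A$ and $\varepsilon=C_1\Delta$:

$$
\sigma_r(U_1)\ge\frac{0.9}{a},\qquad\sigma_r(V_1)\ge\frac{0.9}{b},\qquad\sigma_r(U^w)\wedge\sigma_r(V^w)\ge\frac12, \tag{5}
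$$

$$
\|E_{(11)}\|\le\frac{\varepsilon}{ab},\qquad\|E_{(21)}\|\le\frac\varepsilon b,\qquad\|E_{(12)}\|\le\frac\varepsilon a, \tag{6}
$$

$$
\theta_0/2\le\hat\theta_0\le2\theta_0,\qquad|\tilde\tau^2-\nu^2|\le C_1\delta. \tag{7}
$$

Take $C_{\rm gap}\ge200C_1$, so that $\lambda\ge100\varepsilon$. Steps 2–4 are deterministic and take place on $\mathcal G$.

**(Step 2) The estimated subspaces capture the signal.** This step is a standard estimate in the spirit of Wedin (1972). The matrix $X^{\rm col}$ is within $2\varepsilon/b$ of the rank-$r$ matrix $U^w\Sigma V_1^\top$. Hence, for $s\ge r$,

$$
\|X^{\rm col}(I-Q_sQ_s^\top)\|=\sigma_{s+1}(X^{\rm col})\le2\varepsilon/b,
$$

and so $\|U^w\Sigma V_1^\top(I-Q_sQ_s^\top)\|\le4\varepsilon/b$. By (5) and symmetry,

$$
\|\Sigma V_1^\top(I-Q_sQ_s^\top)\|\le8\varepsilon/b,\qquad\|(I-P_sP_s^\top)U_1\Sigma\|\le8\varepsilon/a. \tag{8}
$$

In particular, $\|V_1^\top-V_1^\top Q_rQ_r^\top\|\le8\varepsilon/(\lambda b)\le0.08/b$. Using (5) and symmetry again,

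$$
\sigma_r(V_1^\top Q_r)\ge0.8/b,\qquad\sigma_r(P_r^\top U_1)\ge0.8/a. \tag{9}
$$

**(Step 3) The selected rank is at least $r$.** Define

$$
K=(V_1^\top Q_r)^{-1}V_2^\top,\qquad R=Q_rK,\qquad F=E_{(12)}-E_{(11)}R.
$$

By (9) and (6), $\|R\|=\|K\|\le1.25b$ and $\|F\|\le2.25\varepsilon/a$. Since $V_1^\top R=V_2^\top$, we have $A_{(k1)}R=A_{(k2)}$ for $k=1,2$. Equivalently,

$$
X_{(12)}=X_{(11)}R+F,\qquad X_{(21)}R=A_{(22)}+E_{(21)}R. \tag{10}
$$

The core $B_r$ is within $\varepsilon/(ab)$ of $(P_r^\top U_1)\Sigma(V_1^\top Q_r)$. By (9), $\sigma_r(B_r)\ge(0.64\lambda-\varepsilon)/(ab)\ge63\varepsilon/(ab)$. Thus $B_r$ is invertible, and the first equation in (10) gives

$$
\|B_r^{-1}P_r^\top X_{(12)}\|=\|K+B_r^{-1}P_r^\top F\|\le1.25b+\frac{2.25}{63}b<2b.
$$

By symmetry, $s=r$ passes both tests in (2).

It remains to check that $r_0\ge r$. We have

$$
\sigma_r(X_{(\bullet1)})\ge\frac{0.9\lambda-2\varepsilon}{b}\ge0.88\,C_{\rm gap}\frac\Lambda b,\qquad
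t_1=\eta\sqrt{\tilde\tau\cdot\frac{\theta_0}{\hat\theta_0}\cdot\frac m{m_2}}\;\frac\Lambda b. \tag{11}
$$

By (7), the square root is bounded by a constant, also when $\tilde\tau$ is replaced by $\tilde\tau\vee\kappa$. For large $C_{\rm gap}$, therefore, $\sigma_r(X_{(\bullet1)})\ge t_1$, and by symmetry $\sigma_r(X_{(1\bullet)})\ge t_2$. Hence $r_0\ge r$ and $\hat r\ge r$.

**(Step 4) The error identity.** Let $s=\hat r$. By symmetry, assume that $s$ passes the first test in (2). Then

$$
L=X_{(21)}Q_sB_s^{-1}P_s^\top
$$

satisfies $\|L\|\le2a$ and $LX_{(11)}Q_s=X_{(21)}Q_s$. Because $s\ge r$, the columns of $R$ lie in the range of $Q_s$, so $LX_{(11)}R=X_{(21)}R$. Now (3) and (10) give

$$
\hat A_{(22)}=LX_{(12)}=X_{(21)}R+LF=A_{(22)}+E_{(21)}R+LF.
$$

Hence $\|\hat A_{(22)}-A_{(22)}\|\le1.25\varepsilon+4.5\varepsilon\le6\varepsilon$.

The other three blocks of $\hat A$ are projections of the data. With $\Pi=P_sP_s^\top$ and $\Pi'=Q_sQ_s^\top$,

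$$
\begin{aligned}
\hat A_{(21)}-A_{(21)}&=E_{(21)}\Pi'-A_{(21)}(I-\Pi'),\\
\hat A_{(12)}-A_{(12)}&=\Pi E_{(12)}-(I-\Pi)A_{(12)},\\
\hat A_{(11)}-A_{(11)}&=\Pi E_{(11)}\Pi'-\Pi A_{(11)}(I-\Pi')-(I-\Pi)A_{(11)}.
\end{aligned}
$$

By (6) and (8), their norms are at most $9\varepsilon$, $9\varepsilon$ and $17\varepsilon$. Adding the four bounds,

$$
\|\hat A-A\|\le41\varepsilon\quad\text{on }\mathcal G. \tag{12}
$$

**(Step 5) Expectations.** Whenever $M_{ij}=1$, we have $\hat\Theta_{ij}\ge p^{-2}$, so $\|X\|_F\le p^2\|Y\|_F$ always. Three blocks of $\hat A$ are projections of blocks of $X$, and (2) gives $\|\hat A_{(22)}\|_F\le2\sqrt p\,\|X\|_F$. Thus $\|\hat A\|_F\le3p^{5/2}\|Y\|_F$. Condition 1 gives $\mathbb E\|Y\|_F^4\le16\tau^4p^4$ and $\|A\|_F\le\tau p$. By Cauchy–Schwarz,

$$
\mathbb E\big[\|\hat A-A\|_F^2\,\mathbf 1_{\mathcal G^c}\big]\le\big(Cp^{14}\,\mathbb P(\mathcal G^c)\big)^{1/2}\le C\le C\Delta^2. \tag{13}
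$$

Together, (12) and (13) prove the spectral bound.

For the Frobenius bound, the scale used in the thresholds is at least $\kappa/2$ on $\mathcal G$. This is immediate in case (b). In case (a) it follows from (4) and (7) when $C_{\rm gap}$ is large. By symmetry, assume $m=m_2$. If $\eta>8C_1/\sqrt\kappa$, then (7) and (11) give

$$
t_1\ge\frac{\eta\sqrt\kappa}{2}\,\frac\Lambda b>\frac{4C_1\Lambda}{b}\ge\frac{2\varepsilon}{b}\ge\sigma_{r+1}(X_{(\bullet1)}).
$$

Hence $r_0=\hat r=r$ on $\mathcal G$. By (3), $\hat A-A$ then has rank at most $2r$, so $\|\hat A-A\|_F^2\le2r(41\varepsilon)^2$. Combining this with (13) proves (ii). $\square$

## C Technical Lemmas

We use two published concentration results.

**Matrix Bernstein** (Tropp, 2012, Theorem 6.2). Let $S_k$ be finitely many independent, centered, symmetric $d\times d$ random matrices. Suppose that $\mathbb ES_k^q\preceq\frac{q!}{2}\gamma^{q-2}W_k$ for all integers $q\ge2$, where $\gamma>0$ and $W_k\succeq0$ are fixed. Then, for $t>0$,

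$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum S_k\Big)\ge t\Big\}\le d\exp\Big(-\frac{t^2/2}{\|\sum W_k\|+\gamma t}\Big).
$$

**Sub-Gaussian norm bound** (Vershynin, 2018, Theorem 4.4.5). Let $Z$ be an $n_1\times n_2$ matrix with independent centered entries of sub-Gaussian norm at most $\gamma$. For $t>0$, we have $\|Z\|\le C\gamma(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$, where $C$ is absolute.

The second result serves only to remove the logarithm when $\theta_0=1$. We use the first in the following form.

**Lemma 1.** *Let $\xi_k$ be finitely many independent real random variables with $\mathbb E|\xi_k|^q\le q!\,\pi_k\beta^q$ for all integers $q\ge2$. Let $H_k$ be fixed matrices of a common size, at most $p\times p$, with $\|H_k\|\le1$. Suppose that*

$$
v\ge\Big\|\sum\pi_kH_kH_k^\top\Big\|\vee\Big\|\sum\pi_kH_k^\top H_k\Big\|\vee\log p.
$$

*Then $\|\sum(\xi_k-\mathbb E\xi_k)H_k\|\le80\beta\sqrt{v\log p}$ with probability at least $1-p^{-15}$.*

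**Proof of Lemma 1.** Put $\mathcal H_k=\begin{bmatrix}0&H_k\\H_k^\top&0\end{bmatrix}$ and $S_k=(\xi_k-\mathbb E\xi_k)\mathcal H_k$. The norm in question equals $\lambda_{\max}(\sum S_k)$. We have $\pm\mathcal H_k^q\preceq\mathcal H_k^2$ and $\mathbb E|\xi_k-\mathbb E\xi_k|^q\le2^q\,\mathbb E|\xi_k|^q$. So matrix Bernstein applies with $\gamma=2\beta$ and $W_k=8\beta^2\pi_k\mathcal H_k^2$. At $t=80\beta\sqrt{v\log p}\le80\beta v$, its bound is at most $2p\cdot p^{-19}$. $\square$

**Lemma 2.** *Assume Conditions 1–3. There are constants $c,C,C_1>0$, depending only on $\tau$ and $\rho$, such that if $\delta\sqrt r\le c$, then (5)–(7) hold with probability at least $1-Cp^{-14}$.*

**Proof of Lemma 2.** All constants, including those in $O(\cdot)$, depend only on $\tau$ and $\rho$. We take $c\le1$ sufficiently small.

**1. Sampling.** Let $u_i^\top$ be the rows of $U$ in their original order, and put $x=m_1/p_1$. Take independent $\xi_i\sim\mathrm{Bernoulli}(x)$, and set

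$$
H_i=\frac{p_1}{\rho r}u_iu_i^\top,\qquad\pi_i=x,\qquad\beta=1,\qquad v=\frac{m_1}{\rho r}.
$$

Then $0\preceq H_i\preceq I$, $\sum xH_i^2\preceq\sum xH_i=vI$, and $(\log p)/v\le\rho r\delta^2\le\rho c^2$. Lemma 1 gives $\|\sum\xi_iu_iu_i^\top-xI\|\le x/10$, except with probability $p^{-15}$.

We pass to a sample of fixed size by the usual conditioning argument. The value $m_1$ is a mode of the binomial variable $\sum\xi_i$, so it has probability at least $1/(p+1)$. Given this value, $\{i:\xi_i=1\}$ is a uniform $m_1$-subset. Hence

$$
0.9xI\preceq U_1^\top U_1\preceq1.1xI,
$$

except with probability $(p+1)p^{-15}$. The lower bound gives $\sigma_r(U_1)\ge0.9/a$.

The quantity $x(1-w_1^2)$ equals $x$ for $x\le1/2$ and $4x^2(1-x)$ otherwise, so it lies in $[0,16/27]$. Therefore

$$
(U^w)^\top U^w=I-(1-w_1^2)U_1^\top U_1\succeq\big(1-1.1\cdot\tfrac{16}{27}\big)I\succeq\tfrac14I.
$$

The same argument for $V$ completes (5). From now on we condition on the selection.

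**2. Counts and scale.** For a fixed set $S\subseteq\mathcal O$ of at least $m$ positions, put $v=\sum_S\Theta_{ij}\ge(\log p)/\delta^2$. Apply Lemma 1 to the $M_{ij}$, with $H_{ij}=1$, $\pi_{ij}=\Theta_{ij}$ and $\beta=1$. This gives $\sum_SM_{ij}=v(1+O(\delta))$. We use this for every row and column of each strip, for each whole strip, and for $\mathcal O$. There are at most $4p+3$ such sets.

Because $\Theta$ is an outer product, $\Theta_{ij}=\Theta_{i+}\Theta_{+j}/\Theta_{++}$ on each strip. The ratio of $\Theta_{ij}$ to its estimate from that strip is thus

$$
\frac{\Theta_{i+}}{M_{i+}}\cdot\frac{\Theta_{+j}M_{++}}{M_{+j}\Theta_{++}}=:d_i\cdot d_j',\qquad d_i,\ d_j'=1+O(\delta). \tag{14}
$$

On block $(11)$, the ratio $\Theta_{ij}/\hat\Theta_{ij}$ is the average of two such products. This proves the first part of (7).

Next, $\mathbb E|M_{ij}Y_{ij}^2|^q\le\Theta_{ij}(2q\tau^2)^q\le q!\,\Theta_{ij}(2e\tau^2)^q$. With $v=\sum_{\mathcal O}\Theta_{ij}$, Lemma 1 gives $\sum M_{ij}Y_{ij}^2=v(\nu^2+O(\delta))$. Dividing by $\sum M_{ij}=v(1+O(\delta))$ completes (7).

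**3. Noise.** For the blocks $(kl)=(11),(21),(12)$, let $(n_1,n_2)$ be $(m_1,m_2)$, $(p_1,m_2)$, $(m_1,p_2)$, respectively. Each block has size at most $n_1\times n_2$, and $m\le n_1\vee n_2\le n_1n_2/m$. Claim (6) says that

$$
\|E_{(kl)}\|\le C_1\Delta\sqrt{n_1n_2/(p_1p_2)}. \tag{15}
$$

Suppose first that $\theta_0<1$. Following Tan et al. (2025), we compare $X$ with $X^0_{ij}=M_{ij}Y_{ij}/\Theta_{ij}$. This variable has mean $A_{ij}$, and

$$
\mathbb E|X^0_{ij}|^q\le\Theta_{ij}^{1-q}\tau^qq^{q/2}\le q!\,\theta_0(\tau/\theta_0)^q.
$$

Apply Lemma 1 with the matrix units $H_{ij}=e_ie_j^\top$, and with $\pi_{ij}=\theta_0$, $\beta=\tau/\theta_0$ and $v=\theta_0(n_1\vee n_2)\ge\log p$. We obtain

$$
\|X^0_{(kl)}-A_{(kl)}\|\le C\sqrt{(n_1\vee n_2)\log p/\theta_0}\le C\delta\sqrt{n_1n_2}.
$$

By (14), $X_{(kl)}$ equals $DX^0_{(kl)}D'$, or an average of two such matrices, where $D$ and $D'$ are diagonal and within $O(\delta)$ of the identity. Since $\|A_{(kl)}\|\le\tau\sqrt{n_1n_2}$,

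$$
\|DX^0_{(kl)}D'-A_{(kl)}\|\le C\|X^0_{(kl)}-A_{(kl)}\|+C\delta\|A_{(kl)}\|\le C\delta\sqrt{n_1n_2}.
$$

This is (15).

If $\theta_0=1$, then $E_{(kl)}=Y_{(kl)}-A_{(kl)}$. The sub-Gaussian norm bound with $t=4\sqrt{\log p}\le4\sqrt m$ gives $\|E_{(kl)}\|\le C\sqrt{n_1\vee n_2}\le C\sqrt{n_1n_2/m}$, except with probability $2p^{-16}$. This is again (15).

The failure probabilities in the three parts sum to at most $Cp^{-14}$. $\square$

## D Upper Bound of Ranks

The Frobenius bound used $r_0\le r$, and this was the only place where a lower bound on $\tilde\tau$ entered. When the noise is concentrated in a few rows, $\tilde\tau$ is small and the thresholds retain the noise.

**Proposition 1.** *Fix any $\eta,C_{\rm gap}>0$. For every large perfect square $n$, there is a model with $p_1=p_2=m_1=m_2=n$, $r=\rho=\theta_0=1$ and $\tau=2$ that satisfies all hypotheses of Tan et al. (2025, Theorem 1), but for which*

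$$
\mathbb E\|\hat A-A\|_F^2=(1+o(1))\,n^{3/2}.
$$

*The two Frobenius bounds claimed there are $Cn\log n$ and $Cn$.*

**Proof of Proposition 1.** Let every entry of $A$ equal $\alpha=C_{\rm gap}\sqrt{(\log n)/n}$, so that $\sigma_1(A)=\lambda$. Let $Y=A+Z$, where $Z$ has independent uniform signs in its first $\sqrt n$ rows and zeros elsewhere. For large $n$ we have $|Y_{ij}|\le2$, and Conditions 1–3 hold. Since $\|Z\|_F^2=n^{3/2}$, the further hypotheses listed in Remark 1 hold as well.

Here $X=Y$ and $w_1=w_2=-1$, and the inequalities in (2) hold trivially. Thus $\hat A$ is obtained from $Y$ by deleting the singular values below $t=\eta\sqrt{n\tilde\tau\log n}$. Now

$$
0<\tilde\tau=\|Y\|_F/n\le\alpha+n^{-1/4},
$$

so $t^2=o(n)$. Since $Y$ has rank at most $\sqrt n+1$,

$$
\|\hat A-Y\|_F^2\le(\sqrt n+1)\,t^2=o(n^{3/2}),
$$

uniformly over the signs. The claim follows from $\hat A-A=Z+(\hat A-Y)$. $\square$
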